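# Hölder Stability at an Analytic Total Heat Exchange Factor from Two Thermally Distinct Trial Slabs, and Its Failure for One

Claude

*Autonomous unpublished manuscript*

**Abstract:** The total heat exchange factor $w(t)$ of a reheating furnace is fitted to the center temperature of one trial slab and then used for other slabs. We ask whether this transfer is stable, and what a second trial slab adds. The model is a one-dimensional quasilinear heat equation with analytic material laws and a Stefan–Boltzmann boundary condition. The furnace temperatures and a positive reference factor $\bar w$ are analytic, or Gevrey of order below 2. On the time window considered, both slab surfaces are colder than the furnace, and they differ in the ratio of radiative conductance to thermal effusivity. First, we prove that any bounded measurable factor whose two center records lie within $\delta$ of the reference records lies within $C\delta^{1/2}$ of $\bar w$ in $H^{-1/4}_{\rm loc}$. Only a priori bounds on the factor, the temperatures and their gradients are needed, and the charging temperatures may be unknown. Second, we show that the exponent $1/2$ is optimal, and that one record gives no Hölder estimate for the factor or for the other record. Third, we show that the two-slab estimate fails, with every exponent, at generic factors of any Gevrey order above 2.

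**Keywords:** Carleman estimate; Gevrey class; Hölder stability; inverse heat conduction problem; total heat exchange factor

**MSC:** 35R30; 35K59

## 1. Introduction

Control models of reheating furnaces describe the radiation received by a slab through one function, the total heat exchange factor $w(t)$. It is calibrated by sending an instrumented slab through the furnace and solving an inverse heat conduction problem (IHCP). Yang et al. [1] fit $w$ to the center temperature of one such slab. Since the factor is meant to predict the temperatures of other slabs, two questions arise. Does a good fit for one slab force a good fit for another? If not, how much information does a second slab carry?

Both answers come from one nonlinear effect. An oscillation of $w$ with frequency $\omega$ creates a surface ripple of size $\omega^{-1/2}$, which dies out before it reaches the center. In the radiation law, however, the product of the oscillation and the ripple has a mean of definite sign, proportional to a number $\beta$ that depends on the slab. A slow correction of $w$ can hide this mean from one slab. It cannot hide it from two slabs with different $\beta$.

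Earlier stability results for a coefficient on an inaccessible boundary fall into two groups. For coefficients of finite smoothness, the estimates are logarithmic. Examples are those of Chaabane et al. [2] for the Laplace equation and Bellassoued et al. [3] for the heat equation. Bacchelli et al. [4] use two thermal measurements to find an unknown boundary and its impedance, again with a logarithmic rate. For the linear slab, Davron and Lissy [5] identify the attainable center records as a Gevrey space of order 2, which shows how severe the smoothing is.

Better rates are known under structural restrictions. The two coefficients being compared may be ordered [6], both piecewise constant [7,8], or both analytic [9], or the configuration may be radial [10]. These results concern linear equations and time-independent coefficients. Here the equation is quasilinear, the coefficient depends on time, and only one of the two coefficients is regular. The other is bounded and measurable, and need not be close to the first. To our knowledge, no Hölder estimate of this kind was known.

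We borrow several ideas. Quadratic terms that are coercive in a negative fractional norm were found by Marbach [11] and by Beauchard and Marbach [12], as obstructions to controllability for small controls and short times. We use such a term as a source of stability, without either smallness condition. Our Carleman weights are of Fursikov–Imanuvilov type [13]. The sideways Gevrey series is classical and also underlies the flatness method [14]. Time regularity comes from Angenent's parameter trick [15], and Section 4.2 is a variant of Mandache's counting argument [16].

Section 2 formulates the problem. Section 3 proves the two-slab estimate, and Section 4 proves that it is sharp. Section 5 gives consequences for furnace trials, and Section 6 concludes.

## 2. Problem Formulation

### 2.1. Mathematical Model for Two Trial Slabs

Two slabs $i=1,2$, of half-thickness $L_i$, are heated with the same factor $w$. For $t\in(t_0,t_1)$ each obeys the model of [1]:

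$$
\begin{aligned}
&\rho_ic_i(T_i)\,\partial_tT_i=\partial_y\big(\lambda_i(T_i)\partial_yT_i\big),\qquad 0<y<L_i,\\
&\partial_yT_i(0,t)=0,\qquad \lambda_i(T_i)\partial_yT_i(L_i,t)=\sigma w(t)\big[u_i^4(t)-T_i^4(L_i,t)\big].
\end{aligned}\tag{1}
$$

Here $\rho_i$ is the density, $c_i$ the specific heat, $\lambda_i$ the conductivity, $u_i$ the furnace temperature and $\sigma$ the Stefan–Boltzmann constant.

A *state* is a solution $(w,T_1,T_2)$ of (1) in the following sense. The factor $w$ is measurable. Each $T_i$ is continuous for $0\le y\le L_i$ and smooth for $0\le y<L_i$. The surface flux is attained as a weak-$*$ limit in $L^\infty$ as $y\to L_i$. The state is *$K$-admissible* if

$$0\le w\le K,\qquad K^{-1}\le T_i\le K,\qquad |\partial_yT_i|\le K.$$

No initial condition is imposed. For classical solutions, these bounds follow from the maximum principle applied to the temperature and to the flux. Then $K$ depends only on the materials and on bounds for $w$, the furnace temperatures, and the charging profiles and their gradients.

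### 2.2. Inverse Heat Conduction Problem

Fix an open interval $I$ with $\bar I\subset(t_0,t_1)$. Fix also an admissible reference state $(\bar w,\bar T_1,\bar T_2)$ that is smooth up to $y=L_i$. The misfits of another state are

$$\delta_i=\|T_i(0,\cdot)-\bar T_i(0,\cdot)\|_{L^2(I)},\qquad \delta=\delta_1+\delta_2 .$$

With the reference surface temperatures $S_i(t)=\bar T_i(L_i,t)$, define

$$\beta_i(t)=\frac{4\sigma S_i^3}{\sqrt{\rho_i\,c_i(S_i)\,\lambda_i(S_i)}}.$$

A function $v$ is *Gevrey of order $\alpha$* if $|v^{(j)}|\le C^{j+1}j!^{\alpha}$ on compact sets. Order 1 means analytic. We assume the following throughout.

**(A1)** The densities are positive constants, and $c_i,\lambda_i$ are positive and real analytic on $(0,\infty)$. Each $u_i$ lies between two positive constants.

**(A2)** The functions $\bar w,u_1,u_2$ are Gevrey of some order $\alpha\in[1,2)$ on $(t_0,t_1)$.

**(A3)** At every point of $\bar I$, we have $S_1<u_1$, $S_2<u_2$ and $\beta_1\ne\beta_2$.

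An affine change of time multiplies both densities by the same constant, so we take $I=(-1,1)$.

### 2.3. The Transformed Equations

We drop the index $i$ when treating one slab. Introduce the depth $x=L-y$ and the Kirchhoff variable $\theta=\int_1^T\lambda$. Define $E$, $k$ and $G$ by $E'(\theta)=1/k(\theta)=\rho c/\lambda$ and $G(t,\theta)=\sigma[u^4(t)-T(\theta)^4]$. Then (1) becomes

$$\partial_tE(\theta)=\theta_{xx},\qquad -\theta_x(0,t)=w\,G(t,\theta(0,t)),\qquad \theta_x(L,t)=0.\tag{2}$$

The reference state determines the positive functions

$$m(x,t)=E'(\bar\theta),\quad g(t)=G(t,\bar\theta(0,t)),\quad \gamma(t)=-G_\theta(t,\bar\theta(0,t)),\quad \kappa(t)=k(\bar\theta(0,t))^{1/2}$$

for $t\in\bar I$. Note that $\beta=\gamma\kappa$.

For a $K$-admissible state, put

$$h=w-\bar w,\qquad z=\theta-\bar\theta,\qquad z^0=z(0,\cdot),\qquad f=-z_x(0,\cdot).$$

Taylor's formula in the boundary condition gives

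$$\ell:=\frac{f+\bar w\gamma z^0}{g}=h-\frac{\gamma}{g}\,hz^0+O\big((z^0)^2\big).\tag{3}$$

In Section 3 and in Lemma 1, the constants $C,c_0>0$ and those in $O(\cdot)$ depend only on the model, the reference state, $I$ and $K$.

**Lemma 1.** *On $(0,L]\times\bar I$, every $K$-admissible state satisfies $|\theta_t|\le C/x$. The reference state satisfies $|\partial_t^j\bar\theta|\le C^{j+1}j!^\alpha$ there for all $j\ge0$.*

The proof is given in Appendix A.

## 3. Hölder Stability for Two Slabs

Choose $\Lambda\ge1$ with $\Lambda\ge2|m_x/m|$ for both slabs. Let $\psi(x)=(e^{\Lambda x}-1)/\Lambda$ and $A=1+\psi(\max_iL_i)$. For a large parameter $s$, set

$$\mu(t)=\frac{s}{(1-t^2)^3},\qquad \nu=\mu^{3/4},\qquad \varphi=e^{-2A\mu}.$$

Then $\mu\ge s$ and $|\mu'|\le6\mu^{4/3}$. No constant depends on $s$ until $s$ is fixed in the proof of Theorem 1.

With double integrals taken over $(0,L_i)\times I$, define

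$$D=\sum_i\iint\varphi\,z_{i,x}^2,$$

$$R=\sum_i\iint\varphi\Big[\mu^{4/3}e^{\nu x}z_i^2+(x+\mu^{-1})z_{i,x}^2\Big]+\sum_i\int_I\varphi\,(z_i^0)^2 .$$

Both quantities are finite. We shall bound $D$, and $R$ will collect all remainders.

### 3.1. Concentration of the Error at the Surface

**Lemma 2.** *For large $s$, we have $R\le Cs^{-1/6}(D+\delta^2)$.*

**Proof.** Let $P=m\partial_t-\partial_x^2$. By (2), $Pz=(m-E'(\theta))\theta_t$, so Lemma 1 gives $|Pz|\le C|z|/x$.

Take a smooth $\eta_1$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and put $\zeta=\mu^{-2}\eta_1(\mu x)z$. Since $1/x\le\mu$ on the support of $\zeta$,

$$|P\zeta|\le C\mu|\zeta|+C\,\mathbf 1_{\{x\le2/\mu\}}\,(|z|+|z_x|).\tag{4}$$

Set $\Phi=\mu(\psi-A)$ and $v=e^\Phi\zeta$. Then $e^\Phi P\zeta+m\Phi_tv=P_1v+P_2v$, where

$$P_1v=-v_{xx}-\Phi_x^2v,\qquad P_2v=mv_t+2\Phi_xv_x+\Phi_{xx}v.$$

The function $v$ vanishes near $x=0$. As $t\to\pm1$, it decays with its derivatives faster than any power of $1/\mu$. Integration by parts yields

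$$
\begin{aligned}
\iint P_1v\,P_2v={}&\iint\Big[2\Phi_{xx}(v_x^2+\Phi_x^2v^2)+m_xv_xv_t-\tfrac12m_tv_x^2+\Phi_{xxx}vv_x+\tfrac12(m\Phi_x^2)_tv^2\Big]\\
&-\int_I\big[mv_xv_t+\Phi_xv_x^2+\Phi_{xx}vv_x+\Phi_x^3v^2\big]_{x=L}\,dt .
\end{aligned}
$$

At $x=L$ we have $v_x=\Phi_xv$. After one integration by parts in $t$, the last line is bounded in modulus by $C\int_I\mu^3v(L,t)^2\le C\delta^2$.

In the term $m_xv_xv_t$, substitute $mv_t=P_2v-2\Phi_xv_x-\Phi_{xx}v$. Since $\Phi_{xx}=\Lambda\Phi_x$, the choice of $\Lambda$ gives

$$m_xv_xv_t\ge-\tfrac12(P_2v)^2-\Phi_{xx}v_x^2-C(v_x^2+\mu^2v^2).$$

Using $\Phi_{xx}\ge\Phi_x\ge\mu$, we obtain

$$\iint(P_1v+P_2v)^2\ge2\iint(\mu v_x^2+\mu^3v^2)-C\iint(v_x^2+\mu^{7/3}v^2)-C\delta^2 .$$

For $x\le2/\mu$ we have $e^{2\Phi}\le C\varphi$. By (4), the left side is therefore at most

$$C\iint\mu^{8/3}v^2+C\iint\varphi(z^2+z_x^2).$$

Poincaré's inequality from $x=L$ bounds the last integral by $C(D+\delta^2)$. For large $s$ the lower powers of $\mu$ are absorbed, and

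$$\iint(\mu v_x^2+\mu^3v^2)\le C(D+\delta^2).$$

For $x\ge1/\nu$ and large $s$, we have $\zeta=\mu^{-2}z$, $e^{2\Phi}\ge\varphi e^{2\mu x}$ and $\mu^{-3}e^{\mu x}\ge\mu^{-3}e^{\mu^{1/4}}\ge\nu^2$. Hence

$$\iint_{x\ge1/\nu}\varphi\,\nu^2e^{\nu x}(z^2+z_x^2)\le C(D+\delta^2).$$

For $x\le1/\nu$ we use the elementary bound

$$\nu z(x,t)^2\le2\nu^2\int_{1/\nu}^{2/\nu}z^2+4\int_0^{2/\nu}z_x^2 .$$

Together these give

$$\iint\varphi\,e^{\nu x}(\nu^2z^2+z_x^2)+\int_I\varphi\,\nu\,(z^0)^2\le C(D+\delta^2).$$

The lemma follows because $\mu^{4/3}\le s^{-1/6}\nu^2$, $x\le e^{\nu x}/\nu$ and $\mu^{-1}\le\nu^{-1}\le s^{-3/4}$. □

### 3.2. An Adjoint Solution with Prescribed Surface Values

The next lemma shows that the center record controls one weighted mean of $\ell$.

**Lemma 3.** *For large $s$ and each slab, $\left|\int_I\varphi\,\ell\,dt\right|\le C(\delta+R)$.*

**Proof.** We construct a solution of

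$$mp_t+p_{xx}=0,\qquad p(0,t)=\varphi/g,\qquad p_x(0,t)=\bar w\gamma\varphi/g,\tag{5}$$

that satisfies

$$|p|+|p_t|+|p_x|\le C\varphi\,\mu^{4/3}e^{\nu x}.\tag{6}$$

We may increase $\alpha$ so that $4/3\le\alpha<2$. Fix $t\in I$, and put $M=\mu(t)^{4/3}$ and $N_j=\prod_{l=1}^jB(M+l^\alpha)$, where $B$ is a large constant.

Let $b$ denote either $m$ or $(1+x\bar w\gamma)/g$. By Lemma 1, $|\partial_t^jb|\le B_0^{j+1}j!^\alpha$ for some $B_0$. Moreover, $N_{n+j}/N_{n+j-l}\ge B^l\binom jl\,l!^\alpha$ for $l\le j$. If $B\ge2B_0$, Leibniz's formula gives the rule

$$|\partial_t^jv|\le aN_{n+j}\ \text{ for all }j\quad\Longrightarrow\quad|\partial_t^j(bv)|\le2B_0\,aN_{n+j}\ \text{ for all }j.\tag{7}$$

For $j\ge1$, consider the complex disc about $t$ of radius $(1-t^2)j/(8(j+\mu))$. On this disc $\mu$ changes by at most $Cj$. Cauchy's estimate and $(1-t^2)^{-1}\le\mu^{1/3}$ give

$$|\varphi^{(j)}|\le\varphi\,[C(j+\mu)\mu^{1/3}]^j\le\varphi\,[2C(M+j^\alpha)]^j\le\varphi N_j .$$

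The last step holds for large $B$, since $\prod_{l\le j}(M+l^\alpha)\ge(j!/j^j)^\alpha(M+j^\alpha)^j$.

Now define $p=\sum_{n\ge0}p_n$ by

$$p_0=\varphi\,\frac{1+x\bar w\gamma}{g},\qquad p_{n+1}(x,t)=-\int_0^x(x-x')\,(m\,\partial_tp_n)(x',t)\,dx' .$$

Induction with (7) shows that

$$|\partial_t^jp_n|\le(2B_0)^{n+1}\varphi\,N_{n+j}\,\frac{x^{2n}}{(2n)!}.$$

We have $N_n\le(2B)^n(M^n+n^{\alpha n})$ and $\alpha<2$. The series therefore converges locally uniformly with all time derivatives, and it solves (5). Summation gives $|p|+|p_t|\le C\varphi Me^{C\sqrt M x}$. Integrating the equation in $x$ gives the same bound for $p_x$. Since $C\sqrt M\le\nu$ for large $s$, (6) follows.

The right side of (6) is bounded uniformly in $s$ and tends to zero as $t\to\pm1$. Multiply $\partial_t(E(\theta)-E(\bar\theta))=z_{xx}$ by $p$ and integrate by parts. This gives

$$\int_I\varphi\,\ell=\int_Iz(L,t)\,p_x(L,t)\,dt-\iint\big[E(\theta)-E(\bar\theta)-mz\big]p_t .$$

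The first term is $O(\delta)$. The bracket is $O(z^2)$, so the second term is $O(R)$ by (6). □

### 3.3. Coercivity of the Quadratic Term

This is the only step that uses both slabs.

**Lemma 4.** *For large $s$, we have $D\le C\left|\int_I\varphi\,(\ell_2-\ell_1)\,dt\right|+CR$.*

**Proof.** Fix $\xi_0>0$ with $\kappa_i\xi_0\le L_i$ on $\bar I$ for both slabs. Define

$$Z_i(\xi,t)=\frac{z_i(\kappa_i(t)\xi,t)}{\kappa_i(t)g_i(t)},\qquad 0\le\xi\le\xi_0,$$

and write $Z=(Z_1,Z_2)$. In this proof, double integrals are over $(0,\xi_0)\times I$. Subtracting the two identities (3) cancels the linear term $h$ and leaves

$$\int_I\varphi\,(\ell_2-\ell_1)=\int_I\varphi\,h\,\big[\beta_1Z_1(0,t)-\beta_2Z_2(0,t)\big]\,dt+O(R).\tag{8}$$

Since $\theta_t=k(\theta)\theta_{xx}$, and since $\theta_x$ and $\bar\theta_{xx}$ are bounded,

$$z_t=(k(\theta)z_x)_x+O(|z|+|z_x|).$$

Put $a_i(\xi,t)=k_i(\theta_i(\kappa_i\xi,t))/\kappa_i^2$, so that $|a_i-1|\le C(\xi+|Z_i|)$. The last equation and (3) give

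$$\partial_tZ_i=(a_iZ_{i,\xi})_\xi+O(|Z|+|Z_\xi|),\qquad -a_iZ_{i,\xi}\big|_{\xi=0}=h+O(|Z(0,t)|).$$

Let $V=e_1Z_1+e_2Z_2$, where $(e_1,e_2)$ is $(1,0)$, $(0,1)$ or $(1,-1)$. Then

$$V_t=(V_\xi+F)_\xi+O(|Z|+|Z_\xi|),\qquad -(V_\xi+F)\big|_{\xi=0}=(e_1+e_2)h+O(|Z(0,t)|),$$

with $F=\sum_ie_i(a_i-1)Z_{i,\xi}$. Because $Z_\xi$ is bounded, $|F|\le C(\xi|Z_\xi|+|Z|)$.

Multiply this equation by $b(t)\varphi\,(1-\xi/\xi_0)V$, where $b$ is $1$, $\beta_1$ or $\beta_2$. Integrate over $\xi>\epsilon$ and let $\epsilon\to0$. The boundary term converges because $V$ and $a_i$ are continuous and the flux converges weakly-$*$ along $x=\epsilon\kappa_i(t)$. The latter convergence follows by integrating (2), against a test function of $t$, between this curve and $x=\epsilon$. We obtain

$$\iint b\varphi\,V_\xi^2=(e_1+e_2)\int_Ib\varphi\,hV(0,t)\,dt+O(R).\tag{9}$$

Indeed, $|(b\varphi)'|\le C\mu^{4/3}\varphi$, so the omitted terms are bounded by a constant times

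$$\iint\varphi\big(\mu^{4/3}|Z|^2+|Z||Z_\xi|+\xi|Z_\xi|^2\big)+\int_I\varphi\,|Z(0,t)|^2\,dt .$$

This is $O(R)$, since $|Z||Z_\xi|\le\mu|Z|^2+\mu^{-1}|Z_\xi|^2$.

Taking $V=Z_1-Z_2$ and $b=1$ in (9) gives

$$\iint\varphi\,(Z_{1,\xi}-Z_{2,\xi})^2\le CR.\tag{10}$$

Taking $V=Z_i$ and $b=\beta_i$, and using (8), gives

$$\int_I\varphi\,(\ell_2-\ell_1)=\iint\varphi\,\big(\beta_1Z_{1,\xi}^2-\beta_2Z_{2,\xi}^2\big)+O(R).\tag{11}$$

By (A3) and symmetry, we may assume $\beta_1-\beta_2\ge2c_0>0$ on $\bar I$. Young's inequality then yields

$$\beta_1Z_{1,\xi}^2-\beta_2Z_{2,\xi}^2\ge c_0Z_{1,\xi}^2-C(Z_{1,\xi}-Z_{2,\xi})^2 .$$

Thus (10) and (11) bound $\iint\varphi|Z_\xi|^2$ as required. This controls the part of $D$ where $x\le\kappa_i\xi_0$. On the remaining part $x$ is bounded below, so that part is at most $CR$. □

### 3.4. The Stability Estimate

**Theorem 1.** *Assume (A1)–(A3). For every $K$ and every $\chi\in C_c^\infty(I)$ there is a constant $C$, depending also on the model and the reference state, such that every $K$-admissible state satisfies*

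$$\|\chi(w-\bar w)\|_{H^{-1/4}(\mathbb R)}+\sum_{i=1}^2\|\chi(T_i-\bar T_i)\|_{L^2(I;H^1(0,L_i))}\le C\,(\delta_1+\delta_2)^{1/2}.\tag{12}$$

**Proof.** Lemmas 2–4 give $D\le C\delta+Cs^{-1/6}(D+\delta^2)$. Fix $s$ so large that $D$ can be absorbed. Since $\delta$ is bounded on admissible states, $D+R\le C\delta$. The weight $\varphi$ is bounded below on the support of $\chi$, so the temperature estimate follows.

By (3), $h=f/g+O(|z^0|)$, and $\|\chi z^0\|_{L^2}\le C\delta^{1/2}$. It remains to estimate $\chi f/g$ for one slab. Given $\phi\in C_c^\infty(\mathbb R)$, define $\Psi_0$ by its Fourier transform in time:

$$\widehat\Psi_0(x,\omega)=x\,e^{-x(1+\omega^2)^{1/4}}\,\widehat\phi(\omega).$$

Let $\eta_0$ be smooth, equal to $1$ near $x=0$ and to $0$ for $x\ge L/2$. Put $\Psi=\eta_0(x)\chi(t)\Psi_0/g(t)$. Then $\Psi(0,t)=0$ and $\Psi_x(0,t)=\chi\phi/g$. By Plancherel's theorem,

$$\|\Psi_t\|_{L^2}+\|\Psi_{xx}\|_{L^2}\le C\|\phi\|_{H^{1/4}}.$$

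Testing $\partial_t(E(\theta)-E(\bar\theta))=z_{xx}$ with $\Psi_x$ gives

$$\int_I\frac{\chi f}{g}\,\phi\,dt=\iint\Big[z_x\Psi_{xx}+\big(E(\theta)-E(\bar\theta)\big)_x\Psi_t\Big].$$

Since $|(E(\theta)-E(\bar\theta))_x|\le C(|z|+|z_x|)$, the right side is at most $C\delta^{1/2}\|\phi\|_{H^{1/4}}$ in modulus. Duality completes the proof. □

## 4. Sharpness of the Estimate

In this section we also assume $\bar w>0$ on $\bar I$. Let $w\ge0$ be smooth, with $w-\bar w$ compactly supported in $I$. The *state of $w$* is the smooth solution of (1) that agrees with the reference state before $I$. It exists by the maximum principle and classical theory [17, Chapter V, §7]. It is admissible with $K$ controlled by $\sup w$.

**Lemma 5.** *Let $\theta$ belong to the state of $w$. Let $\hat\theta$ be smooth, have values in a fixed compact range, and equal $\bar\theta$ before $I$. Suppose that $\hat\theta$ solves (2) with a factor $\hat w$ and a source $F$ added to the equation, where $F=0$ for $x\ge L/2$. Then*

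$$\sup_{t\in I}\Big(\|(\theta-\hat\theta)(\cdot,t)\|_{L^1}+|(\theta-\hat\theta)(L,t)|\Big)\le C\big(\|F\|_{L^1((0,L)\times I)}+\|w-\hat w\|_{L^1(I)}\big).$$

**Proof.** Multiply the difference of the equations by smooth increasing approximations of $\operatorname{sgn}(\theta-\hat\theta)$. Since $w\ge0$ and $G$ decreases in $\theta$,

$$\frac{d}{dt}\|E(\theta)-E(\hat\theta)\|_{L^1}\le\|F(\cdot,t)\|_{L^1}+C|w-\hat w|.$$

This proves the $L^1$ bound. After even reflection, both functions are exact solutions near $x=L$, and interior estimates bound their derivatives there. Their difference thus solves a linear, uniformly parabolic equation with bounded coefficients. The local maximum estimate bounds its value at $x=L$ by its $L^1$ norm. □

### 4.1. One Slab and the Optimal Exponent

**Theorem 2.** *Assume (A1)–(A3) and $\bar w>0$ on $\bar I$. Let $n\ge2$ and $0\not\equiv\chi\in C_c^\infty(I)$. There are smooth factors $w_\varepsilon$, whose states are admissible with a common $K$, such that as $\varepsilon\to0$*

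$$\|\chi(w_\varepsilon-\bar w)\|_{H^{-1/4}}\asymp\varepsilon^{1/2},\qquad \delta_1=O(\varepsilon^n),\qquad \delta_2\asymp\varepsilon .$$

*Hence the exponent in (12) is optimal. Moreover, neither $\|\chi(w-\bar w)\|_{H^{-1/4}}$ nor $\delta_2$ can be bounded by $C\delta_1^a$ for any $a>0$.*

**Proof.** Choose $b\in C_c^\infty(I)$ with $|b|\le\bar w/2$ and $\chi b\not\equiv0$. Put $\tau=t/\varepsilon^2$ and $X=x/\varepsilon$. Let $\mathcal P$ consist of the real parts of finite sums of terms

$$Q(t,X)\,e^{\mathrm ij\tau-dX/\kappa(t)},\qquad j\in\mathbb Z,\quad d\in\mathbb C,\quad\operatorname{Re}d>0.$$

Here $Q$ is a polynomial in $X$ whose coefficients are smooth in $t$ and supported in $\operatorname{supp}b$. The class $\mathcal P$ is closed under products, differentiation, and multiplication by $X$ or by smooth functions of $t$.

On such a term, $\partial_\tau-\kappa^2\partial_X^2$ acts by

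$$Q\mapsto(\mathrm ij-d^2)Q+2d\kappa Q_X-\kappa^2Q_{XX}.$$

Since $d\ne0$, this map is onto the polynomials. Hence $\partial_\tau-\kappa^2\partial_X^2$ maps $\mathcal P$ onto itself.

With $\eta_0$ as in Section 3.4, set

$$\hat\theta=\bar\theta+\eta_0(x)\sum_{j=1}^n\varepsilon^jU_j(t,\tau,X),\qquad U_1=bg\kappa\operatorname{Re}\frac{e^{\mathrm i\tau-d_0X/\kappa}}{d_0},\qquad d_0=e^{\mathrm i\pi/4}.$$

Expand $\hat\theta_t-k(\hat\theta)\hat\theta_{xx}$ in powers of $\varepsilon$ at fixed $(t,\tau,X)$. The coefficient of $\varepsilon^{-1}$ is $(\partial_\tau-\kappa^2\partial_X^2)U_1=0$. For $2\le j\le n$, the coefficient of $\varepsilon^{j-2}$ is $(\partial_\tau-\kappa^2\partial_X^2)U_j$ plus an element of $\mathcal P$ determined by $U_1,\dots,U_{j-1}$. Choose $U_j\in\mathcal P$ successively so that these coefficients vanish.

Taylor's formula leaves a residual $O(\varepsilon^{n-1}e^{-c_0x/\varepsilon})$, which also covers the errors from $\eta_0$. Thus the source $F$ vanishes for $x\ge L/2$, and $\|F\|_{L^1}=O(\varepsilon^n)$. Since $-\partial_XU_1=bg\cos\tau$ at $X=0$, the factor belonging to $\hat\theta$ on $I$ is

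$$\hat w=\frac{-\hat\theta_x(0,t)}{G(t,\hat\theta(0,t))}=\bar w+b(t)\cos(t/\varepsilon^2)+O(\varepsilon).\tag{13}$$

Apply this construction to slab 1. Let $w_\varepsilon$ be the resulting $\hat w$, extended by $\bar w$ outside $I$. For small $\varepsilon$ it lies between $0$ and $2\sup\bar w$, so $K$ can be taken independent of $\varepsilon$ and $n$. Since $\hat\theta=\bar\theta$ at the center, Lemma 5 gives $\delta_1=O(\varepsilon^n)$. Taking Fourier transforms in (13) gives $\|\chi(w_\varepsilon-\bar w)\|_{H^{-1/4}}\asymp\varepsilon^{1/2}$.

Next apply the construction to slab 2, with the same $b$ and only the term $U_1$. The source is $O(\varepsilon)$ in $L^1$, and by (13) the factor differs from $w_\varepsilon$ by $O(\varepsilon)$. Lemma 5 gives $\delta_2=O(\varepsilon)$. Finally, Theorem 1 gives $\varepsilon\le C(\delta_1+\delta_2)$, and so $\delta_2\ge c_0\varepsilon$. □

### 4.2. The Gevrey Threshold

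Fix $\alpha_1>2$ and a compact interval $I_0\subset I$ of positive length. Let $\mathcal B$ be the Banach space of smooth functions supported in $I_0$ with finite norm

$$\|h\|_{\mathcal B}=\sup_{j\ge0}\|h^{(j)}\|_\infty/j!^{\alpha_1}.$$

Put $\mathcal U=\{\bar w+h:\|h\|_{\mathcal B}<\min_{\bar I}\bar w\}$. For $w\in\mathcal U$, let $Y(w)\in L^2(I)^2$ be the pair of center records. Call $w$ *Hölder stable* if, for some integer $N\ge1$,

$$\|w'-w\|_{H^{-1/4}}\le N\,\|Y(w')-Y(w)\|^{1/N}\qquad\text{for all }w'\in\mathcal U.\tag{14}$$

Since $Y$ is bounded, a Hölder estimate with any exponent implies (14) for all large $N$. By Lemma 5 and the gradient bound, (A3) persists for $w$ near $\bar w$. Near $\bar w$, therefore, only the Gevrey order of the factor is relaxed.

**Theorem 3.** *Assume (A1)–(A3), $\bar w>0$ on $\bar I$, and $\alpha_1>2$. The Hölder stable factors form a meager subset of $\mathcal U$.*

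**Proof.** We use a classical regularity theorem [18,19]: a smooth solution of $\theta_t=k(\theta)\theta_{xx}$, with $k$ positive and analytic, is Gevrey of order 2 in time at interior points. After reflection, it shows that each $w\in\mathcal U$ satisfies, for some $N$,

$$|\partial_t^jY(w)|\le N^{j+1}j!^2\quad\text{on }\bar I,\qquad j\ge0.\tag{15}$$

Let $\mathcal F_N$ be the set of $w\in\mathcal U$ that satisfy both (14) and (15). These sets cover the Hölder stable factors. They are closed in $\mathcal U$, because $Y$ is continuous in the uniform norm by Lemma 5. It suffices to show that they have empty interior. Suppose that $\mathcal F_N$ contains a closed ball with center $w_*$ and radius $r>0$.

Choose $\chi_0$, Gevrey of order 2 and supported in $I_0$, that equals $1$ on an interval of some length $2\pi/\omega_0$. Let $V_n$ be the span of $\chi_0(t)\cos(j\omega_0t)$ for $0\le j\le2n$. By orthogonality, the Euclidean norm of the coefficients of $h\in V_n$ is comparable to $\|h\|_{L^2}$.

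Leibniz's formula and the bound $\sup_l a^l/l!^{\alpha_1}\le e^{\alpha_1a^{1/\alpha_1}}$ then give $\|h\|_{\mathcal B}\le e^{Cn^{1/\alpha_1}}\|h\|_{L^2}$. We also have $\|h\|_{H^1}\le Cn\|h\|_{L^2}$ and $\|h\|_{L^2}^2\le\|h\|_{H^1}\|h\|_{H^{-1/4}}$. Hence

$$\|h\|_{H^{-1/4}}\ge e^{-Cn^{1/\alpha_1}}\|h\|_{\mathcal B},\qquad h\in V_n.\tag{16}$$

Let $\Pi_n$ be the orthogonal projection of $L^2(I)^2$ onto pairs of polynomials of degree below $n$. The map

$$h\mapsto\Pi_n\big(Y(w_*+h)-Y(w_*-h)\big)$$

is odd and continuous on the sphere $\|h\|_{\mathcal B}=r$ of $V_n$. Its target has dimension $2n$, while $\dim V_n=2n+1$. By the Borsuk–Ulam theorem it has a zero $h$.

Jackson's theorem and (15) bound $\|(1-\Pi_n)Y(w_*\pm h)\|$ by $C(Cj^2/n)^j$ for $1\le j\le n/2$. Taking $j$ to be a small multiple of $\sqrt n$, we find

$$\|Y(w_*+h)-Y(w_*-h)\|\le Ce^{-c_0\sqrt n}.$$

Now (14) and (16) give $2re^{-Cn^{1/\alpha_1}}\le Ce^{-c_0\sqrt n/N}$. This is false for large $n$, because $\alpha_1>2$. □

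## 5. Application to Furnace Trials

**Choice of slabs.** Take two identical slabs under the same nondecreasing furnace temperature $u$. Charge them at different uniform temperatures below $u(t_0)$, slab 1 being the hotter. The strong comparison principle gives $S_2<S_1<u$. Thus (A3) holds on every window $I$ if $T^3/\sqrt{\rho c\lambda}$ is strictly increasing, as it is for constant material properties. For general materials and analytic $\bar w,u_i$, Lemma 1 shows that $\beta_1-\beta_2$ either vanishes identically or has only isolated zeros.

**Least squares with noisy records.** Given measured records $T_{m,i}$, sum the cost functional of [1] over the two slabs:

$$J=\sum_{i=1}^2\int_I\big(T_i(0,t)-T_{m,i}(t)\big)^2dt .$$

Let $\bar J$ be its value at the reference state. By the triangle inequality, the left side of (12) is at most $C(J+\bar J)^{1/4}$. This can be used in two ways.

1. Suppose that the true state satisfies (A1)–(A3) and that the noise has $L^2$ norm $\varepsilon$. Then every $K$-admissible state that fits the records at least as well has error $O(\varepsilon^{1/2})$ in the norms of (12). No penalty term or stopping rule is needed.

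2. Suppose instead that a computed state, for example one with a polynomial factor, satisfies (A1)–(A3). Then its residual and the noise level bound its error. The true state need only be $K$-admissible, so the true factor may be discontinuous. The constant depends on the computed state.

## 6. Conclusions

Under (A1)–(A3), at a positive reference factor, we have proved the following.

1. Two center records determine the factor in $H^{-1/4}_{\rm loc}$, and the temperature fields in $L^2_{\rm loc}(I;H^1)$, with Hölder exponent $1/2$ among all $K$-admissible states. This exponent is optimal for (12).

2. One center record gives no Hölder estimate for the factor, and none for the center temperature of the second slab.

3. The threshold for the regularity of the reference factor is Gevrey order 2. The estimate holds below this order, and Hölder stability fails generically above it.

We have not treated order exactly 2, or times at which $\beta_1=\beta_2$. The constant in (12) has not been evaluated and may be large, so the gain at industrial noise levels remains to be tested.

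## Appendix A. Proof of Lemma 1

**Proof.** For the first bound, reflect $\theta$ evenly across $x=L$. Rescale the backward parabolic cylinder of radius $c_0x$ at $(x,t)$ to unit size. The rescaled function solves the same equation and is bounded, with bounded gradient. Interior Hölder and Schauder estimates [17] bound its derivatives, and hence those of the rescaled coefficient $k(\theta)$. The bounded function $v=\theta_x$ solves $v_t=(k(\theta)v_x)_x$. The linear interior gradient estimate, scaled back, gives $|\theta_{xx}|\le C/x$. Therefore $|\theta_t|\le C/x$.

For the second bound we use the parameter trick [15]. Fix $t_*\in\bar I$ and $t_a\in(t_0,t_*)$, and let $d=t_*-t_a$. For $q$ near $1$ and $0\le\tau\le d$, put

$$\vartheta(x,\tau)=\bar\theta(x,t_a+q\tau),\qquad W(\tau)=\bar w(t_a+q\tau),\qquad U(\tau)=u(t_a+q\tau).$$

These functions form a zero of the map

$$(q,W,U,\vartheta)\mapsto\Big(\vartheta_\tau-qk(\vartheta)\vartheta_{xx},\ \ \big[\vartheta_x+\sigma W(U^4-T(\vartheta)^4)\big]_{x=0},\ \ \vartheta_x\big|_{x=L}\Big).$$

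Consider this map on the affine subspace of $\mathbb R\times C^1\times C^1\times C^{5/2,\,5/4}$ in which $W(0)$, $U(0)$ and $\vartheta(\cdot,0)$ keep their reference values. It takes values in $C^{1/2,\,1/4}\times(C_0^{3/4})^2$, where the subscript means vanishing at $\tau=0$. By (A1), it is real analytic near the reference point. Its derivative in $\vartheta$ is an isomorphism, by Schauder theory for the linear Robin problem with zero initial data [17, Theorem IV.5.3].

The analytic implicit function theorem makes $\vartheta$ an analytic function of $(q,W,U)$. Since $\bar\theta$ is smooth, its rescalings depend continuously on $q$ and so lie on this branch. By (A2), the curve $q\mapsto(q,W,U)$ is Gevrey of order $\alpha$. Composition with an analytic map preserves this class, by Faà di Bruno's formula.

Evaluating at $\tau=d$ shows that $q\mapsto\bar\theta(\cdot,t_a+qd)\in C[0,L]$ is Gevrey of order $\alpha$ near $q=1$. Compactness of $\bar I$ finishes the proof. □
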